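# Provable Learning of a ReLU Gate in One Round of Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a ReLU gate can be learnt in polynomial time when every user sends one locally private message and there is no interaction. The input distribution on the unit ball is arbitrary, and no public data is used. For squared error $O(\alpha)$ at privacy level $\varepsilon$, our protocol needs $O(\alpha^{-6}\varepsilon^{-2})$ users in any dimension. Earlier distribution-free bounds were exponential in the dimension or in a power of $1/\alpha$. We prove that $\tilde\Omega(\alpha^{-5}\varepsilon^{-2})$ users are necessary.

The protocol tolerates arbitrary bounded labels as long as the best gate has risk $\mathrm{OPT}\le\alpha^3$. We prove, unconditionally, that the resulting error $\mathrm{OPT}^{1/3}$ has the optimal exponent for one round. Our predictor is not itself a gate, and we show that returning a gate takes exponentially many users even with noiseless labels. The positive result extends to constant-width nets whose output weights share a sign.

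## 1 Introduction

Neural nets are often trained on data which their owners do not wish to reveal. Local differential privacy [1] models this by having each user randomize their own example. Gradient methods can be run in this model [2], but each new gradient needs another round of communication. Smith, Thakurta and Upadhyay [3] asked what can be learnt without this interaction.

In a *one-round $\varepsilon$-private protocol*, a server publishes randomizers $Q_1,\dots,Q_n$, which may be chosen at random but do not depend on the data. They satisfy
$$Q_i(E\mid x,y)\le e^\varepsilon Q_i(E\mid x',y')$$
for all events $E$ and all pairs of examples. User $i$ holds an independent sample from an unknown distribution $P$ and sends one message drawn from $Q_i$. The server then returns a predictor $h$.

Throughout, $\varepsilon\in(0,1]$, $x\in\mathbb R^d$, $\|x\|\le1$ and $|y|\le2$. We write $\sigma(z)=\max\{0,z\}$ and
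$$L(h)=\mathbb E\,(h(x)-y)^2,\qquad \mathrm{OPT}=\min_{\|w\|\le1}\mathbb E\,(\sigma(w^\top x)-y)^2 .$$

Linear regression can be solved in one round, because its risk depends only on second moments [3]. On the other hand, large-margin classification and the minimization of convex Lipschitz losses of linear predictors need exponentially many users [4]. To our knowledge it has been open on which side a single ReLU gate falls, even when $\mathrm{OPT}=0$. We answer this question and determine how much misspecification one round can tolerate.

### 1.1 A summary of our results

*Firstly,* in Section 2 we collect three facts about privately estimated second moments. The main one turns such estimates into a confidence width whose mean square has no dependence on the dimension.

*Secondly,* Theorem 3.1 gives a polynomial-time one-round protocol with risk $O(\alpha)$ from $O(\alpha^{-6}\varepsilon^{-2})$ users, whenever $\mathrm{OPT}\le\alpha^3$. A variant handles centered label noise of known constant variance.

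*Thirdly,* Theorem 3.2 learns a maximum of $K$ linear functions from $\alpha^{-O(K)}\varepsilon^{-2}$ users. This covers constant-width nets whose output weights share a sign.

*Lastly,* Section 3.2 gives lower bounds that hold regardless of running time. Exponentially many users are needed to tolerate $\mathrm{OPT}=\alpha^{3-\beta}$ for any fixed $\beta>0$, to return a gate, or to learn from binary labels whose conditional mean is a gate. The exponent $6$ in our sample size cannot be lowered below $5$.

### 1.2 Comparison to related literature

The one-round protocol of [3] for general convex losses is exponential in $d$. For generalized linear losses, polynomial approximation of the gradient gives bounds that are quasi-polynomial in $1/\alpha$ for very smooth losses [5] and exponential in a power of $1/\alpha$ for Lipschitz losses [6]. A recent gradient method for examples that are privatized once appears in [7]. All these methods return a weight vector. By Theorem 3.3, no such method can solve our problem with polynomially many users.

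Polynomial bounds were known under extra assumptions. The protocols of [8] use public unlabeled data, smooth links and Gaussian or sub-Gaussian inputs. For symmetric inputs, one can use the identity $\mathbb E[\sigma(w^\top x)x]=\frac12\mathbb E[xx^\top]w$; see [9].

Our upper bounds use several known devices. Keeping only the examples whose label exceeds a threshold, so that the gate acts linearly, is the technique of Karmakar and Mukherjee [10]. Their non-private analysis needs the retained examples to have a positive definite second-moment matrix, which we do not assume. Subtracting an elliptical confidence width is familiar from offline reinforcement learning [11]. Random projections were used for one-round privacy in [5]. Theorem 3.2 uses the product polynomial of generalized PCA [12], and it reads a function off a moment matrix as in [13].

Our lower bounds follow Dagan and Feldman [4] in hiding moment-matched distributions in random directions; see also [14]. We analyze this through spherical symmetrization, which [15] used against kernel methods. The sharp exponent comes from a new construction, which hides an atom of norm $\gamma$ in nearly $\gamma^{-2}$ dimensions.

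## 2 Working with privately estimated second moments

The letters $c,C$ denote positive absolute constants which may change between occurrences. Running times count real arithmetic operations and Gaussian draws. The lemmas of this section are proved in Appendix A.

We use the following Gaussian variant of the vector randomizer of [2].

> **Algorithm 1: Private mean estimation**
>
> 1. A user holding a vector $q$ with $\|q\|\le1$ sends $Z$, drawn with density $1+\frac\varepsilon3\|q\|\operatorname{sign}(q^\top Z)$ relative to the standard Gaussian.
> 2. The server averages the messages and multiplies by $\frac3\varepsilon\sqrt{\pi/2}$.

The message can be generated by drawing a Gaussian vector and choosing its sign with a biased coin. Matrices are treated as vectors, and their estimates are symmetrized.

**Lemma 2.1.** *Algorithm 1 is $\varepsilon$-private. Suppose each user holds two symmetric $m\times m$ matrices and a vector in $\mathbb R^m$, of joint Euclidean norm at most $5$, and the algorithm is applied after scaling by $1/5$. If $n\ge Cm/(\lambda\varepsilon)^2$, then with probability at least $0.99$ all three population means are estimated to within $\lambda/2$. The error is in operator norm for the matrices and in Euclidean norm for the vector.*

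To remove the dimension, let $S$ have $m\ge100$ rows and independent $\mathcal N(0,1/m)$ entries. Define the *sketch*
$$u(x)=\tfrac12Sx\cdot\mathbf 1\{\|Sx\|\le2\}.$$

**Lemma 2.2.** *Fix a distribution of $x$ on the unit ball and a vector $\|w\|\le1$. Put $v=2Sw$. With probability at least $0.97$ over $S$, we have $\|v\|\le4$ and $\mathbb E_x(v^\top u(x)-w^\top x)^2\le150/m$.*

**Lemma 2.3.** *Let $M,N\succeq0$ with $\operatorname{tr}N\le1$, and let $0<\lambda\le\tau/2$. Let $\hat M,\hat N$ be symmetric and within $\lambda/2$ of $M,N$ in operator norm. Define*
$$H=\hat M+\lambda I,\qquad A=\sqrt\lambda\,H^{-1/2},$$
*and let $\Pi$ project onto the eigenvectors of $A\hat NA$ with eigenvalue above $\tau$. Then:*

1. *$M+\frac\lambda2I\preceq H\preceq M+\frac{3\lambda}2I$, and $\operatorname{tr}(\Pi AMA\Pi)\le4\lambda/\tau$.*
2. *If $\|A^{-1}p\|\le B$, then there is a vector $p'$ with $p'^\top Np'\le2\tau B^2$ such that, for every $u$,*
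$$|p^\top u|\le B\|\Pi Au\|+|p'^\top u|.$$

## 3 Learning a ReLU gate in one round from misspecified or noisy labels

Least squares on the examples with a large label predicts well on those examples. It may predict far too much on the others, and in one round the server cannot check this. We therefore subtract a width which is small on the retained examples and covers the possible overshoot elsewhere. On the discarded examples, subtracting too much does little harm, since the prediction is clipped at zero.

> **Algorithm 2: One-round learning of a ReLU gate**
>
> **Input:** parameters $\alpha,\lambda$ and functions $a(y),b(y)$.
>
> 1. The server publishes $S$ with $m=\lceil1/\lambda\rceil$ rows.
> 2. Each user computes $u=u(x)$ and applies Algorithm 1 to $\frac15\big(uu^\top,\ a(y)uu^\top,\ b(y)u\big)$.
> 3. The server obtains estimates $\hat N,\hat M,\hat q$ of $N=\mathbb E[uu^\top]$, $M=\mathbb E[a\,uu^\top]$ and $q=\mathbb E[b\,u]$.
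> 4. It forms $H,A,\Pi$ as in Lemma 2.3 with $\tau=\alpha$, and sets $\hat w=H^{-1}\hat q$. If $H$ is not positive definite, it returns $0$.
> 5. It returns
> $$h(x)=\sigma\big(\hat w^\top u(x)-25\,\|\Pi Au(x)\|\big).$$

**Theorem 3.1 (One-round learning of a ReLU gate; proof in Appendix B.1).** *Let $\alpha\in(0,1/10]$. In both cases below, Algorithm 2 is $\varepsilon$-private, runs in time $\mathrm{poly}(n,d)$, and meets the stated guarantee with probability at least $9/10$.*

***Case I: Arbitrary labels.*** *Suppose $\mathrm{OPT}\le\alpha^3$. Take $a=\mathbf 1\{y>\sqrt\alpha\}$, $b=ay$ and $\lambda=\alpha^2$. If $n\ge C\alpha^{-6}\varepsilon^{-2}$, then $L(h)\le C\alpha$.*

***Case II: Centered noise of known variance.*** *Suppose $\mathbb E[y\mid x]=\sigma(w_*^\top x)$ with $\|w_*\|\le1$, and $\operatorname{Var}(y\mid x)=V$ for a known constant $V$. Take $a=y$, $b=y^2-V$ and $\lambda=\alpha^{5/2}$. If $n\ge C\alpha^{-15/2}\varepsilon^{-2}$, then $\mathbb E(h(x)-\sigma(w_*^\top x))^2\le C\alpha$.*

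**Remark 1.**

**(a)** Given an upper bound $\eta$ on $\mathrm{OPT}$, Case I yields risk
$$O\big(\eta^{1/3}+(n\varepsilon^2)^{-1/6}\big).$$

**(b)** No symmetry, anti-concentration, margin or eigenvalue condition is imposed. In particular, $w_*$ need not be identifiable.

**(c)** A bias can be included by appending a constant coordinate to $x$ and rescaling.

### 3.1 Nets whose output weights share a sign

If $c_j\ge0$, then
$$\sum_{j=1}^\ell c_j\sigma(w_j^\top x)=\max_{I\subseteq[\ell]}\ \sum_{j\in I}c_jw_j^\top x .$$
When $\sum_jc_j\|w_j\|\le1$, such a net is covered by the next theorem with $K=2^\ell$. Nonpositive output weights are handled by negating the labels.

**Theorem 3.2 (Maxima of linear functions; proof in Appendix B.2).** *Suppose $y=\max_{j\le K}w_j^\top x$ with all $\|w_j\|\le1$, and let $\alpha\in(0,1/10]$. There is a one-round $\varepsilon$-private protocol which, given $n\ge C\alpha^{-24K}\varepsilon^{-2}$ users, has $L(h)\le C\alpha$ with probability at least $9/10$. Its running time is $\mathrm{poly}(n,(d+1)^K)$.*

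### 3.2 Near-optimality of Theorem 3.1

**Theorem 3.3 (Limits of one round; proof in Appendix B.3).** *Let $0<\alpha\le c$, let $k$ be an integer with $1\le k\le c\alpha^{-1/20}$, and let $d\ge C/\alpha$. No one-round $\varepsilon$-private protocol with $n\le c\,e^{ck}/\varepsilon^2$ users achieves any of the following with probability $9/10$.*

***Case I: More misspecification.*** *$L(h)\le\alpha$ whenever $\mathrm{OPT}\le Ck^{26}\alpha^3$.*

***Case II: Returning a gate.*** *$L(h)\le\alpha$ whenever $\mathrm{OPT}=0$, with $h(x)=\sigma(\hat w^\top x+\hat b)$ for some $\hat w,\hat b$ of any size.*

***Case III: Binary labels.*** *$\mathbb E(h(x)-\sigma(w_*^\top x))^2\le\alpha$ whenever $y\in\{0,1\}$ and $\mathbb E[y\mid x]=\sigma(w_*^\top x)$ with $\|w_*\|\le1$.*

***Case IV: Opposite signs.*** *$L(h)\le\alpha$ whenever $y=\sigma(w_1^\top x)-\sigma(w_2^\top x)$ with $\|w_1\|,\|w_2\|\le1$.*

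By Case I, a protocol with $\mathrm{poly}(d,1/\alpha)/\varepsilon^2$ users can tolerate at most $\mathrm{OPT}=\alpha^3\,\mathrm{polylog}(1/\alpha)$. This matches Theorem 3.1 up to logarithms. For $0<\beta\le1$, tolerating $\mathrm{OPT}=\alpha^{3-\beta}$ takes $\exp(\Omega(\alpha^{-\beta/26}))$ users. Each of Cases II–IV takes $\exp(\Omega(\alpha^{-1/20}))$ users.

Case IV is in essence the margin lower bound of [4]. We include it because it shows that the sign condition of Section 3.1 is necessary.

**Theorem 3.4 (Users needed for noiseless labels; proof in Appendix B.4).** *Let $0<\alpha\le c$ and $d\ge\alpha^{-6}$. If a one-round $\varepsilon$-private protocol achieves $L(h)\le\alpha$ with probability $9/10$ whenever $\mathrm{OPT}=0$, then*
$$n\ge\frac{c}{\varepsilon^2\,\alpha^5\log^{40}(1/\alpha)} .$$

**Remark 2.** Interaction changes Cases I–III of Theorem 3.3. All our hard instances have $y\in[0,1]$. For such labels, the convex loss behind the GLM-Tron [16, 17] is
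$$\tfrac12(\sigma(z)-y)^2+y\,\sigma(-z),\qquad z=w^\top x .$$
It is at least half the squared loss, and its mean at the best gate is at most $\mathrm{OPT}/2+\sqrt{\mathrm{OPT}}$. Interactive private gradient descent [2] on this loss therefore returns a gate and tolerates $\mathrm{OPT}=c\alpha^2$, with polynomially many users. It also handles binary labels, because there the excess loss is at least half the squared distance to the true gate.

## 4 Conclusion

One round of local privacy suffices to learn a ReLU gate under every distribution on the unit ball, provided that the predictor need not be a gate. With polynomially many users, the optimal exponent of $\mathrm{OPT}$ in the error is $1/3$. For noiseless one-hidden-layer nets of constant width, the signs of the output weights decide whether polynomially many users suffice.

We have not closed the gap between the exponents $5$ and $6$ in the number of users. We also do not know whether one round can adapt to an unknown value of $\mathrm{OPT}$ or to an unknown noise variance.

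## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 2.1

The ratio of two message densities is at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. Also $\mathbb E[Z\mid q]=\frac\varepsilon3\sqrt{2/\pi}\,q$, so the estimate is unbiased.

The messages are i.i.d., with density at most $4/3$ relative to the Gaussian. Hence the error in any fixed unit direction exceeds $t$ with probability at most $2e^{-cn\varepsilon^2t^2}$. Take a $1/4$-net of the unit sphere of $\mathbb R^m$ of size at most $9^m$. For each $z$ in the net, apply this bound with $t=\lambda/4$, in direction $zz^\top$ for the matrices and direction $z$ for the vector. Each of the three error norms is at most twice the corresponding maximum over the net. A union bound finishes the proof. ∎

### A.2 Proof of Lemma 2.2

The variable $\langle Sw,Sx\rangle$ has mean $w^\top x$ and variance at most $2/m$. Applying this with $w=x$, Chebyshev's inequality gives $\Pr(\|Sx\|>2)\le2/(9m)$. The same bound holds for $\Pr(\|v\|>4)$. Moreover,
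$$(v^\top u(x)-w^\top x)^2\le(\langle Sw,Sx\rangle-w^\top x)^2+\mathbf 1\{\|Sx\|>2\},$$
and the right side has mean at most $3/m$. By Markov's inequality, the total failure probability is at most $0.02+2/(9m)\le0.03$. ∎

### A.3 Proof of Lemma 2.3

The bounds on $H$ are immediate. They give $\|A\|^2\le2$ and $AMA\preceq\lambda I$. Consequently $\operatorname{tr}(ANA)\le2$ and $\|A(\hat N-N)A\|\le\lambda\le\tau/2$. By the choice of $\Pi$,
$$\Pi ANA\Pi\succeq\tfrac\tau2\Pi,\qquad (I-\Pi)ANA(I-\Pi)\preceq2\tau I .$$
The first inequality gives $\operatorname{rank}\Pi\le4/\tau$, which proves part 1.

For part 2, put $e=A^{-1}p$ and $p'=A(I-\Pi)e$. Then $p^\top u=e^\top\Pi Au+p'^\top u$, and the second inequality gives $p'^\top Np'\le2\tau\|e\|^2$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 3.1

Since $|a|\le2$ and $|b|\le4$, each user's triple has norm at most $\sqrt{21}<5$. Privacy follows from Lemma 2.1.

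In Case I, let $w_*$ attain $\mathrm{OPT}$. In both cases write
$$z=w_*^\top x,\qquad f=\sigma(z),\qquad v=2Sw_*,\qquad \zeta=v^\top u-z .$$
With probability at least $0.96$, the conclusions of Lemmas 2.1 and 2.2 hold, and we assume that they do. Thus $\|v\|\le4$ and $\mathbb E\zeta^2\le150\lambda$. In Case II we have $M=\mathbb E[fuu^\top]$. So $M\succeq0$ in both cases, and Lemma 2.3 applies.

**Step 1: $v$ nearly solves the normal equations.** We claim that
$$\|H^{-1/2}(q-Mv)\|\le15\sqrt\lambda .\tag{1}$$

In Case I, suppose $y>\sqrt\alpha$. If $z\ge0$, then $|y-z|=|y-f|$. If $z<0$, then $|y-z|\le y+1\le2|y-f|/\sqrt\alpha$. Hence
$$\mathbb E[a(y-z)^2]\le4\,\mathrm{OPT}/\alpha\le4\lambda .$$
For any vector $p$, Cauchy–Schwarz now gives
$$p^\top(q-Mv)=\mathbb E[a\,(y-z-\zeta)\,p^\top u]\le(2+\sqrt{150})\sqrt\lambda\,\sqrt{p^\top Mp}.$$

In Case II, $\mathbb E[b\mid x]=f^2=fz$ and $0\le f\le1$. Hence
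$$p^\top(q-Mv)=-\mathbb E[f\zeta\,p^\top u]\le\sqrt{150\lambda}\,\sqrt{p^\top Mp}.$$
Since $M\preceq H$, (1) follows in both cases.

**Step 2: the width covers the estimation error.** We have
$$H(\hat w-v)=(q-Mv)+(\hat q-q)-(H-M)v .$$
The last two terms have total norm at most $6.5\lambda$, and $\|H^{-1/2}\|\le\sqrt{2/\lambda}$. Therefore
$$\|A^{-1}(\hat w-v)\|\le15+6.5\sqrt2<25 .$$
Let $R=25\|\Pi Au\|$. Part 2 of Lemma 2.3 gives
$$|\hat w^\top u-z|\le R+\xi,\qquad\text{where }\xi=|p'^\top u|+|\zeta|\text{ and }\mathbb E\xi^2\le C\alpha .$$
Since $h=\sigma(\hat w^\top u-R)$, we get $\max\{0,f-2R-\xi\}\le h\le f+\xi$. Thus
$$|h-f|\le\xi+\min\{f,2R\}.\tag{2}$$

**Step 3: subtracting the width costs little.** Part 1 of Lemma 2.3 gives $\mathbb E[aR^2]\le2500\lambda/\alpha$.

In Case I, $f\le\sqrt\alpha+|y-f|$ whenever $a=0$. So
$$\mathbb E\min\{f,2R\}^2\le4\,\mathbb E[aR^2]+2\alpha+2\,\mathrm{OPT}\le C\alpha .$$

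In Case II, $\mathbb E[fR^2]=\mathbb E[aR^2]\le C\alpha^{3/2}$. Since $\min\{f,2R\}^2\le(4fR^2)^{2/3}$, Jensen's inequality gives the same bound.

By (2), $\mathbb E(h-f)^2\le C\alpha$ in both cases. In Case I it follows that $L(h)\le2\,\mathbb E(h-f)^2+2\,\mathrm{OPT}\le C\alpha$. ∎

### B.2 Proof of Theorem 3.2

Put $\lambda=\alpha^{8K}$, $\tau=\lambda^{3/4}$, $\kappa=\lambda^{1/16}$ and $m=\lceil1/\lambda\rceil$. Let $G\subset[-1,1]$ be a grid of at most $3/\sqrt\lambda$ points such that every label $y$ is within $\sqrt\lambda$ of its nearest grid point $\bar y$. Define
$$\phi(x,t)=\Big(\frac{(x,t)}{\sqrt2}\Big)^{\otimes K},\qquad p=\bigotimes_{j=1}^K\frac{(-w_j,1)}{\sqrt2}.$$
Both have norm at most $1$, and $p^\top\phi(x,t)=\prod_j\frac{t-w_j^\top x}2$. Therefore
$$|p^\top\phi(x,\bar y)|\le\sqrt\lambda,\qquad p^\top\phi(x,t)\ge\Big(\frac{t-y}2\Big)^K\quad\text{for }t\ge y.\tag{3}$$

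Let $u(x,t)$ be the sketch of $\phi(x,t)$. Each user draws a uniform $t\in G$. Algorithm 1 is used to estimate the second-moment matrices $N$ of $u(x,t)$ and $M$ of $u(x,\bar y)$. The server forms $A$ and $\Pi$ as in Lemma 2.3 and returns
$$h(x)=\max\{t\in G:\ \|\Pi Au(x,t)\|\le\kappa\},$$
with value $0$ if this is undefined.

Apply Lemma 2.1, and apply Lemma 2.2 to both distributions of $\phi$, with $v=2Sp$. All conclusions hold with probability at least $0.93$. By (3), $v^\top Mv\le302\lambda$, so $\|A^{-1}v\|^2=v^\top Hv/\lambda\le326<20^2$. Part 2 of Lemma 2.3 and the bound on the sketch error give
$$|p^\top\phi(x,t)|\le20\|\Pi Au(x,t)\|+\xi(x,t),\qquad \mathbb E_{x,t}\,\xi^2\le C\tau .$$
By Markov's inequality and part 1 of Lemma 2.3,
$$\Pr\Big(\max_{t\in G}\xi(x,t)>\kappa\Big)\le\frac{C|G|\tau}{\kappa^2}\le C\lambda^{1/8},\qquad \Pr\big(\|\Pi Au(x,\bar y)\|>\kappa\big)\le\frac{4\lambda}{\tau\kappa^2}=4\lambda^{1/8}.$$
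Outside these two events, $h(x)\ge\bar y\ge y-\sqrt\lambda$, and (3) gives $h(x)-y\le2(21\kappa)^{1/K}\le42\sqrt\alpha$. Since $|h-y|\le2$ always, $L(h)\le C\alpha$. ∎

### B.3 Proof of Theorem 3.3

We use the latent laws and the embedding $P_{U,\mu}$ defined in Appendix C. With $c_0$ from Lemma C.2, set
$$\gamma=\sqrt{64000\,\alpha},\qquad y_0=\gamma/8,\qquad r=\lfloor c_0^2\gamma^{-2}k^{-20}\rfloor .$$
Then $\alpha=y_0^2/1000$, and $r\ge3$ if $c$ is small enough. Let $\rho_q,\pi,\pi'$ be the laws of Lemma C.2.

Latent points are pairs $(s_0,s_1)\in\mathbb R\times\mathbb R^r$, with an extra constant coordinate $1/8$ which we suppress. All points used have norm at most $1/2$, and the latent dimension $r+2$ is at most $d/2$. For a unit vector $v\in\mathbb R^r$, define
$$z_v(s)=y_0-\tfrac14(s_0+v^\top s_1).$$
This is a linear function of the latent point, hence of $x$, with squared weight norm $\gamma^2+1/8\le1/4$. It equals $y_0$ at $(0,0)$. It is at most $-y_0$ at $(0,\gamma v)$ and on the set $\mathcal K$ of Lemma C.2.

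In each case we give $k$-matched latent laws. By Lemma C.1(a) and Pinsker's inequality, any two of them induce joint laws of $U$ and the transcript within total variation distance $0.1$. A guarantee that holds for every $U$ also holds for random $U$.

Outside Case II we clip $h$ to $[0,1]$, which cannot increase its error. We let $\bar h(s)$ be the mean of $h(x)$ when $x$ is generated from the latent point $s$. By Jensen's inequality, the error of $\bar h$ is at most that of $h$. Note that $\bar h$ is determined by $U$ and the transcript.

**Case I.** For $i\in[r]$, let $\mu_i$ be the equal mixture of the following.

- The label is $0$ and $s\sim\rho_{\gamma e_i}$.
- The label is $y_0$ and $s=(0,te_j)$. Here $j$ is uniform in $[r]$, with $t\sim\pi$ if $j\ne i$ and $t\sim\pi'$ if $j=i$.

These laws are $k$-matched. The gate $\sigma(z_{e_i})$ errs only when the label is $y_0$, $j=i$ and $t>0$. Its error there is at most $y_0$. Hence
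$$\mathrm{OPT}\le y_0^2\cdot Ck^6\gamma^2/r\le Ck^{26}\alpha^3 .$$

Let $B=\{j:\bar h(0,\gamma e_j)<y_0/2\}$. Under $\mu_i$, the point $(0,\gamma e_i)$ with label $0$ has mass $1/4$. For $j\ne i$, the point $(0,\gamma e_j)$ with label $y_0$ has mass at least $1/(8r)$. So $L(h)\le\alpha$ forces $i\in B$ and $|B|\le1+0.032r\le r/2$.

Let $E_i$ be the event that $i\in B$ and $|B|\le r/2$. At most $r/2$ of these events hold at once, so some $E_i$ has probability at most $1/2$ under $\mu_1$. Under $\mu_i$ it has probability at most $0.6<0.9$.

In the remaining cases we give two laws whose success events are disjoint. This contradicts the total variation bound.

**Case II.** For $v=\pm e_1$, mix equally the point $(0,0)$ with label $y_0$ and the law $\rho_{\gamma v}$ with label $0$. The gate $\sigma(z_v)$ has zero risk.

Given $s$, the variable $\hat w^\top x+\hat b$ is symmetric about an affine function $\ell(s)$. If $\ell(0,0)\le y_0/2$ or $\ell(0,\gamma v)\ge y_0/2$, then $L(h)\ge y_0^2/32>\alpha$. Success therefore forces $\ell(0,\gamma v)<\ell(0,0)$. This cannot hold for both signs of $v$.

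**Case III.** For $q\in\{\gamma e_1,0\}$, mix equally the point $(0,0)$ with a $\mathrm{Bernoulli}(y_0)$ label and the law $\rho_q$ with label $0$. For $q=\gamma e_1$ the conditional mean of the label is $\sigma(z_{e_1})$. For $q=0$ it is $\sigma(\frac23z_{e_1})$. Success forces $\bar h(0,0)$ to lie within $y_0/20$ of $y_0$ under the first law, and within $y_0/20$ of $2y_0/3$ under the second.

**Case IV.** For $v=\pm e_1$, mix equally $\rho_{\gamma v}$ with label $0$ and its image under $(s_0,s_1)\mapsto(-s_0,-s_1)$ with label $y_0$. Then $y=\sigma(z_v)-\sigma(z_v-y_0)$. Success forces $\bar h(0,\gamma v)<\bar h(0,-\gamma v)$, which cannot hold for both signs. ∎

### B.4 Proof of Theorem 3.4

We may assume $n\varepsilon^2\le\alpha^{-5}$. Keep the notation of B.3, with $k=\lceil C\log(1/\alpha)\rceil$, so that $k$-matched laws again give total variation distance at most $0.1$.

Let $J=\lfloor r/(1600\gamma^2)\rfloor$. Append to each latent point a tag $e_l/8\in\mathbb R^J$, and write the result as $(s_0,s_1;l)$. Norms remain at most $1/2$, and the latent dimension remains at most $d/2$.

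Draw $v,\omega_1,\dots,\omega_J$ independently and uniformly from the unit sphere of $\mathbb R^r$. The law $\mu_{v,\omega}$ picks $l$ uniformly and then mixes the following equally.

- The label is $y_0$ and the point is $(0,\gamma\omega_l;l)$.
- The label is $0$, the tag is $l$, and $(s_0,s_1)\sim\rho_{\gamma v}$.

**Step 1: the labels are usually noiseless.** Consider $z_v+\frac\gamma4v^\top\omega_l$. This is linear in the latent point, with weight $2\gamma\,v^\top\omega_l$ on tag coordinate $l$. It equals $y_0$ on the points labeled $y_0$. It is nonpositive on the others if every $v^\top\omega_l\le1/2$, which fails with probability at most $Je^{-r/8}\le0.005$.

The tag weights have expected squared norm $4\gamma^2J/r\le1/400$. Their squared norm is therefore at most $1/2$, except with probability $0.005$. So $\mathrm{OPT}=0$ with probability at least $0.99$, and the protocol succeeds with probability at least $0.89$.

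**Step 2: success reveals information about $\omega$.** Put $\chi(\theta,l)=\mathbf 1\{\bar h(0,\gamma\theta;l)\ge y_0/2\}$ and
$$D=\frac1J\sum_{l=1}^J\big(\chi(\omega_l,l)-\chi(v,l)\big)\in[-1,1].$$
On success, $\chi(\omega_l,l)=0$ for at most a $0.008$ fraction of the tags, and $\chi(v,l)=1$ for at most a $0.016$ fraction. Hence $\mathbb ED\ge0.89\cdot0.976-0.11>0.75$.

Now run the protocol on the law $\mu_{0,\omega}$, which uses $\rho_0$ in place of $\rho_{\gamma v}$. It is $k$-matched with $\mu_{v,\omega}$, so $\mathbb ED\ge0.55$ in this new experiment. Here $v$ is independent of $U$ and of the transcript $T$, and it has the same law as $\omega_l$. Pinsker's inequality and the independence of the $\omega_l$ give
$$0.55\le\frac1J\sum_l\sqrt{\tfrac12I(\omega_l;U,T)}\le\sqrt{\frac{I(\omega;T\mid U)}{2J}} .\tag{4}$$

**Step 3: the transcript carries little information.** Let $\bar\mu=\mathbb E_\omega\,\mu_{0,\omega}$. The mutual information in (4) is at most $\mathbb E\,\mathrm{KL}(T_{U,\mu_{0,\omega}}\|T_{U,\bar\mu})$.

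These two latent laws agree on label $0$. On label $y_0$, their $j$th moment tensors differ by
$$\frac1{2J}\sum_l\big(p_l^{\otimes j}-\mathbb E\,p_l^{\otimes j}\big),\qquad p_l=(0,\gamma\omega_l;l).$$
The summands are independent and centered, and each has norm at most $2\gamma j2^{1-j}$. So the expected squared norms of these differences sum over $j$ to at most $C\gamma^2/J$.

Since $d^{-1/2}\le\alpha^3\le\gamma^2/J$, Lemma C.1(b) gives $I(\omega;T\mid U)\le Cn\varepsilon^2\gamma^2/J$. Together with (4),
$$n\varepsilon^2\ge cJ^2/\gamma^2\ge c\,\alpha^{-5}k^{-40}.\qquad∎$$

## Appendix C. Two tools for the lower bounds

### C.1 A random embedding reveals only low moments

A *latent law* $\mu$ is a distribution of pairs $(s,y)$, where $s\in\mathbb R^p$, $\|s\|\le1/2$, and $y$ lies in a fixed two-element set. Let $d\ge\max\{2p,4\}$, and let $U:\mathbb R^p\to\mathbb R^d$ be a uniformly random linear isometry. Define $P_{U,\mu}$ as the law of $(x,y)$, where
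$$x=Us+\sqrt{1-\|s\|^2}\,g$$
and $g$ is an independent uniform unit vector orthogonal to the range of $U$. Then $\|x\|=1$ and $(Uw)^\top x=w^\top s$ for every $w\in\mathbb R^p$.

Let $T_{U,\mu}$ be the law of a protocol's transcript on $P_{U,\mu}$. The transcript consists of the messages and all of the server's randomness. For two latent laws, let $\Delta_y$ be the signed measure $\mu(\cdot,y)-\mu'(\cdot,y)$. We call the laws *$k$-matched* if both measures $\Delta_y$ annihilate all polynomials of degree at most $k$.

**Lemma C.1.** *For any one-round $\varepsilon$-private protocol with $n$ users, $\mathbb E_U\,\mathrm{KL}(T_{U,\mu}\|T_{U,\mu'})$ is at most*

*(a) $Cn\varepsilon^2e^{-ck}$, if the laws are $k$-matched and $k\le d$;*

*(b) $Cn\varepsilon^2\big(d^{-1/2}+\sum_y\sum_{j\ge0}\|\int s^{\otimes j}d\Delta_y\|^2\big)$, in general.*

*Proof.* Condition on the server's randomness, which is independent of $U$. The divergence then adds over users, so consider one user.

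Let $\varrho(z\mid x,y)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of their message relative to its law $Q_0$ on one fixed example. Bounding KL by $\chi^2$, this user contributes at most
$$e^\varepsilon\int\Big(\mathbb E_{P_{U,\mu}}[\varrho(z\mid x,y)-1]-\mathbb E_{P_{U,\mu'}}[\varrho(z\mid x,y)-1]\Big)^2dQ_0(z).$$
Split the difference by label, at the cost of a factor $2$. It suffices to bound, for fixed $z$ and $y$,
$$\mathbb E_U\Big(\int\mathbb E_g\,\varphi(x)\,d\Delta_y(s)\Big)^2=\iint\mathbb E[\varphi(x)\varphi(x')]\,d\Delta_y(s)\,d\Delta_y(s').\tag{5}$$
Here $\varphi=\varrho(z\mid\cdot,y)-1$ satisfies $|\varphi|\le2\varepsilon$. The points $x,x'$ are generated from $s,s'$ with the same random $U$ and independent $g,g'$.

The pair $(x,x')$ has a rotation-invariant law. Its inner product is
$$t=s^\top s'+\sqrt{1-\|s\|^2}\sqrt{1-\|s'\|^2}\,\zeta,$$
where $\zeta$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{d-p}$. Let $G_j$ be the degree-$j$ Gegenbauer polynomial for the unit sphere of $\mathbb R^d$, normalized by $G_j(1)=1$. The Funk–Hecke and Laplace formulas [18, Chapter 2] give
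$$\mathbb E[\varphi(x)\varphi(x')]=\sum_{j\ge0}W_j\,\mathbb E\,G_j(t),\qquad G_j(t)=\mathbb E_{\zeta'}\big(t+\mathrm i\zeta'\sqrt{1-t^2}\big)^j .$$
Here $W_j$ is the squared norm of the degree-$j$ harmonic component of $\varphi$, so $\sum_jW_j\le4\varepsilon^2$. The variable $\zeta'$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

Hence (5) is at most $4\varepsilon^2\sup_j|I_j|$, where
$$I_j=\iint\mathbb E\,Z^j\,d\Delta_y\,d\Delta_y,\qquad Z=t+\mathrm i\zeta'\sqrt{1-t^2}.$$
We have $|Z|\le1$, $|s^\top s'|\le1/4$ and $|Z-s^\top s'|\le|\zeta|+|\zeta'|$. The measure $|\Delta_y|$ has mass at most $2$.

(a) Odd powers of $\zeta$ have mean zero, so $\mathbb E\,G_j(t)$ is a polynomial of degree at most $j$ in $s$. Thus $I_j=0$ for $j\le k$. For $j>k$, concentration on the sphere gives
$$|\mathbb EZ^j|\le2^{-k}+\Pr(|\zeta|+|\zeta'|>1/4)\le2^{-k}+Ce^{-cd}.$$

(b) Factoring a difference of powers gives $|Z^j-(s^\top s')^j|\le\frac43|Z-s^\top s'|$, whose mean is at most $C/\sqrt d$. Finally,
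$$\iint(s^\top s')^j\,d\Delta_y\,d\Delta_y=\Big\|\int s^{\otimes j}d\Delta_y\Big\|^2.\qquad∎$$

### C.2 Moving an atom without changing low moments

**Lemma C.2.** *There is an absolute constant $c_0\in(0,1/8)$ such that the following holds for all integers $r\ge3$ and $k\ge1$ and all $\gamma>0$ with $\gamma k^{10}\sqrt r\le c_0$.*

*(a) Let*
$$\mathcal K=\{(s_0,s_1)\in\mathbb R\times\mathbb R^r:\ \gamma+\|s_1\|\le s_0\le\gamma+\tfrac14,\ \|s_1\|\le\tfrac18\}.$$
*For every $q\in\mathbb R^r$ with $\|q\|\le\gamma$, there is a law $\nu_q$ on $\mathcal K$ such that the moments up to degree $k$ of $\rho_q=\frac12\delta_{(0,q)}+\frac12\nu_q$ do not depend on $q$.*

*(b) There are laws $\pi$ on $[-\gamma,\frac18]$ and $\pi'$ on $[0,\frac18]$ with equal moments up to degree $k$, such that $\pi(\{\gamma\})\ge\frac14$ and $\pi'(\{0\})\ge1-Ck^6\gamma^2$.*

*Proof.* We use two facts about polynomials on a box in $\mathbb R^\ell$ that have degree at most $k$ in each variable.

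First, by A. Markov's inequality, differentiating along a side of length $b$ increases the sup norm by a factor of at most $2k^2/b$.

Second, let $\Lambda$ be a linear functional on these polynomials with $|\Lambda(Q)|\le B\|Q\|_\infty$. Then there is a function $\psi$ such that, under the uniform law on the box,
$$\Lambda(Q)=\mathbb E[\psi Q]\ \text{ for all }Q,\qquad\|\psi\|_\infty\le(k+1)^{2\ell}B.\tag{6}$$
Indeed, take $\psi=\sum_Y\Lambda(Y)Y$ over the orthonormal product Legendre basis, and use $\sum_Y\|Y\|_\infty^2=(k+1)^{2\ell}$.

**(a)** Let $\nu$ be the law of $(\gamma+t+t',\,t\theta)$, where $t,t'$ are uniform on $[0,\frac18]$, $\theta$ is a uniform unit vector in $\mathbb R^r$, and all three are independent. It is supported on $\mathcal K$.

Write $q=\beta v$ with $\|v\|=1$ and $0\le\beta\le\gamma$. Decompose $\theta=\zeta v+\sqrt{1-\zeta^2}\,\theta_\perp$. On $[-r^{-1/2},r^{-1/2}]$, the density of $\zeta$ is at least an absolute constant $c_1$ times the uniform density of that interval. Let $\tilde\nu$ be the law obtained when $\zeta$ is instead uniform on the interval. Then $\nu\ge c_1\tilde\nu$.

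For a polynomial $F$ of total degree at most $k$, define
$$Q_F(t',t,\zeta)=\mathbb E_{\theta_\perp}F\big(\gamma+t+t',\ t\zeta v+t\sqrt{1-\zeta^2}\,\theta_\perp\big).$$
Odd powers of $\theta_\perp$ average to zero. So $Q_F$ is a polynomial of degree at most $k$ in each variable, and each of its monomials $t'^{\,l}t^i\zeta^j$ has $j\le i$. Also
$$Q_F(-\gamma-\beta,\beta,1)=F(0,q),\qquad Q_F(0,0,0)=F(\gamma,0).$$

For a general polynomial $Q=\sum c_{lij}\,t'^{\,l}t^i\zeta^j$, set
$$\Lambda(Q)=\sum_{j\le i,\ (l,i)\ne(0,0)}c_{lij}(-\gamma-\beta)^l\beta^i .$$
Then $\Lambda(Q_F)=F(0,q)-F(\gamma,0)$ and $\Lambda(1)=0$. On the box $[0,\frac18]^2\times[-r^{-1/2},r^{-1/2}]$, Markov's inequality gives
$$|c_{lij}|\le\frac{(16k^2)^{l+i}(k^2\sqrt r)^j}{l!\,i!\,j!}\,\|Q\|_\infty .$$
Using $j\le i$ in the sum that defines $\Lambda$, we get
$$|\Lambda(Q)|\le e\big(e^{32k^2\gamma+16k^4\gamma\sqrt r}-1\big)\|Q\|_\infty\le Ck^4\gamma\sqrt r\,\|Q\|_\infty .$$

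By (6), $\Lambda$ is represented by a function $\psi$ with mean zero and $\|\psi\|_\infty\le Ck^{10}\gamma\sqrt r$. This is at most $c_1$ when $c_0$ is small. Hence $\nu_q=\nu-\psi\tilde\nu$ is a probability law on $\mathcal K$. It satisfies
$$F(0,q)+\int F\,d\nu_q=F(\gamma,0)+\int F\,d\nu ,$$
and the right side does not depend on $q$.

**(b)** Let $\Lambda(Q)=\frac12(Q(\gamma)+Q(-\gamma))-Q(0)$, with sup norms taken on $[0,\frac18]$. Taylor expansion at $0$ and Markov's inequality give
$$|\Lambda(Q)|\le(\cosh(16k^2\gamma)-1)\|Q\|_\infty .$$
By (6), $\Lambda$ is represented by a mean-zero function $\psi$ with $\kappa:=\|\psi\|_\infty\le Ck^6\gamma^2\le\frac12$. With $\mathsf u$ the uniform law on $[0,\frac18]$, take
$$\pi=\tfrac{1-\kappa}2(\delta_\gamma+\delta_{-\gamma})+\kappa\,\mathsf u,\qquad \pi'=(1-\kappa)\delta_0+\big(\kappa+(1-\kappa)\psi\big)\mathsf u .$$
Both are probability laws, and they agree on all polynomials of degree at most $k$. ∎
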